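# The Length of the Intersection Projection Iteration: A Bound by Spectral Scales and a Superpolynomial Example

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Pyle [14] reduces a linear program and its dual to finding $z=Pz\ge0$, $z\ne0$, where $P$ is a $t$ by $t$ perpendicular projection matrix. His main result [14, Theorem 4.2] concerns the iteration

$$x^{(k+1)}=P\,(x^{(k)})^+,\qquad x^{(0)}=\mathbf 1=(1,\dots,1)^T. \tag{1.1}$$

It states that (1.1) converges to such a vector whenever one exists. The present paper strengthens convergence to an explicit bound on the total distance travelled,

$$\ell=\sum_{k\ge0}\|x^{(k+1)}-x^{(k)}\|,$$

in terms of the distance $\delta$ from the starting point to the cone of non-negative fixed vectors.

It is known that $\ell$ is finite. Convergence is linear, at a rate depending on $P$ (see [2], [10]). Güntürk and Thao [8] proved finiteness of length for unrestricted products of projections onto suitable subspaces, and Bauschke and Tung [3] recently extended this to polyhedral cones.

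The best published quantitative bounds known to me come from viewing (1.1) as gradient descent on a convex function of $g=\operatorname{rank}P$ variables. The iterates are self-contracted [5], and the method of Manselli and Pucci [13] gives $\ell\le 2^{O(g\log g)}\delta$. This bound is in Gupta, Balakrishnan and Ramdas [9], who also give $O(\sqrt\kappa)\,\delta$ for a condition number $\kappa$. For quadratic functions, where the iteration is linear, they find the exact order $\min(\sqrt g,\sqrt{\log\kappa})$. I also recall informal reports, for which I have no reference, of upper and lower bounds of the form $C^g$ for arbitrary convex functions. Such bounds remain exponential in $t$ when $t-g$ is fixed, and such examples need not have the form (1.1).

Two results are proved here.

**The upper bound (Theorem 4.2).** For every $P$ and every starting point,

$$\ell\le 53\sqrt M\,\delta .$$

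Here $M$ counts the dyadic intervals which contain $1$ or a non-zero eigenvalue of a principal submatrix of $P$. For every $M\ge2$ the bound is attained up to an absolute constant. For $P\ne0,I$ it has the following consequences.

| Information about $P$ | Bound for $\ell/\delta$ |
|---|---|
| none | $O(2^{t/2}\sqrt{\log t})$ |
| $q=\min(g,t-g)$ | $O((et/q)^{q/2}\sqrt{\log t})$ |
| least non-zero eigenvalue $\sigma$ of any principal submatrix | $O(\sqrt{1+\log(1/\sigma)})$ |
| the range is the null space of an integer matrix with minors at most $\Delta$ in modulus | $O(\sqrt{\log(t\Delta)})$ |

In particular, for a fixed number of equations, $\ell/\delta$ is bounded by a polynomial in $t$, however badly the problem is conditioned. The bound of [9] can still be smaller when $g$ is small compared with $t$.

**The lower bound (Theorem 5.4).** For every $t\ge484$ there is a $P$ satisfying Pyle's hypotheses for which (1.1) has

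$$\ell\ge\tfrac25\,(1.1)^{\sqrt t/4},$$

although $\delta\le\sqrt t$. Thus no polynomial bound holds for all $P$, in contrast with the linear case. The gap between the exponents $\sqrt t$ and $t$ is not closed.

## 2. Notation and supporting inequalities

The inner product in Euclidean space $E^t$ is written $(x,y)$. The vector $x^+$ is obtained from $x$ by replacing its negative elements by zero, and $x^-=x^+-x$. Throughout, $P^2=P^T=P$ and $Q=I-P$. The principal submatrix of $P$ on an index set $J$ is $P_{JJ}$.

The upper bound allows a right-hand side at no extra cost.

**Definition 2.1:** Let $b$ be a vector for which $F=\{x\ge0: Qx=b\}$ is non-empty. For any $x^{(0)}\in E^t$ put

$$x^{(k+1)}=P\,(x^{(k)})^++b. \tag{2.1}$$

Let $\ell$ be the length of this sequence, and let $\delta$ be the distance from $x^{(0)}$ to $F$. Iteration (1.1) is the case $b=0$, $x^{(0)}=\mathbf 1$.

**Definition 2.2:** The set $\Sigma(P)\subset(0,1]$ consists of $1$ and the non-zero eigenvalues of all principal submatrices of $P$. Its least element is $\sigma$. A *scale* is an interval $(2^{-i-1},2^{-i}]$, $i=0,1,\dots$. The number of scales meeting $\Sigma(P)$ is $M$.

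For $k\ge1$ write $r^{(k)}=(x^{(k)})^-$. Since $Qx^{(k)}=b$,

$$v^{(k)}:=x^{(k+1)}-x^{(k)}=Pr^{(k)}.$$

Put

$$a_k=\|r^{(k)}\|,\qquad d_k=\|v^{(k)}\|,\qquad e_k=\|r^{(k+1)}-r^{(k)}\|.$$

The following are standard inequalities of gradient descent, in the form needed below.

**Theorem 2.1:** For $k\ge1$:

(a) $d_k^2\le a_k^2-a_{k+1}^2$.

(b) $e_k^2\le d_k^2-d_{k+1}^2$.

(c) If $Qu=b$, then $\|x^{(k+1)}-u\|^2\le\|x^{(k)}-u\|^2+\|u^-\|^2-a_{k+1}^2$.

Moreover:

(d) For $u\in F$ the distances $\|x^{(k)}-u\|$, $k\ge0$, do not increase, and $\sum_{k\ge1}a_k^2\le\delta^2$.

**Proof:** (a) The number $a_{k+1}$ is the distance from $x^{(k+1)}$ to the non-negative orthant, and $(x^{(k)})^+-x^{(k+1)}=Qr^{(k)}$. Hence $a_{k+1}^2\le\|Qr^{(k)}\|^2=a_k^2-d_k^2$.

(b) Let $w=r^{(k+1)}-r^{(k)}$. For real numbers, $(y-x)(y^--x^-)\le-(y^--x^-)^2$. Therefore $(v^{(k)},w)\le-e_k^2$. Since $v^{(k+1)}=v^{(k)}+Pw$, it follows that $d_{k+1}^2\le d_k^2-2e_k^2+e_k^2$.

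(c) The vector $x^{(k)}-u$ is fixed by $P$, so

$$\|x^{(k+1)}-u\|^2=\|x^{(k)}-u\|^2-2a_k^2-2(r^{(k)},u)+d_k^2. \tag{2.2}$$

Now use $-2(r^{(k)},u)\le a_k^2+\|u^-\|^2$ and (a).

(d) For $u\in F$, the right side of (2.2) is at most $\|x^{(k)}-u\|^2-a_k^2$. Also $\|x^{(1)}-u\|\le\|x^{(0)}-u\|$, because the map in (2.1) is non-expansive and fixes $u$. Summation completes the proof. ∎

In particular, $a_k$ and $d_k$ are non-increasing.

## 3. The number of scales

The column selection in the next proof is that of Hong and Pan [11].

**Theorem 3.1:** Let $q=\min(\operatorname{rank}P,\operatorname{rank}Q)$.

(a) $M\le1+\log_2(1/\sigma)$.

(b) $M\le1+(2+2\log_2t)\sum_{p=1}^q\binom tp$.

(c) If the range of $P$ is the null space of an integer matrix $A$ whose minors have modulus at most $\Delta\ge1$, then $\sigma\ge(t\Delta)^{-2}$.

**Proof:** Part (a) follows from the definition.

For the rest, note first that $\Sigma(P)=\Sigma(Q)$. Suppose that $u\ne0$ is supported on $J$, and that $Pu$ agrees with $\lambda u$ on $J$, where $0<\lambda<1$. Then $w=Pu-\lambda u$ is supported on the complement of $J$. It is non-zero, since $\lambda$ is not an eigenvalue of $P$. Also

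$$Qw=\lambda w-\lambda(1-\lambda)u.$$

Thus $\lambda$ is an eigenvalue of the complementary principal submatrix of $Q$. The converse follows by symmetry.

Let $\Pi$ be either $P$ or $Q$, and let $\lambda>0$ be the $p$-th largest eigenvalue of a principal submatrix $\Pi_{KK}$. Then $p\le\operatorname{rank}\Pi$. Let the rows of $W$ be orthonormal eigenvectors for the $p$ largest eigenvalues, so that $\Pi_{KK}-\lambda W^TW$ is positive semidefinite.

Choose $p$ columns $J\subset K$ maximizing $|\det W_J|$. By Cramer's rule, the elements of $W_J^{-1}W$ have modulus at most $1$. Hence $\|W_J^{-1}\|=\|W_J^{-1}W\|\le t$. The least eigenvalue $\lambda_J$ of $\Pi_{JJ}$ is therefore at least $\lambda/t^2$, and by interlacing it is at most $\lambda$. So

$$0<\lambda_J\le\lambda\le t^2\lambda_J. \tag{3.1}$$

Each interval $[\lambda_J,t^2\lambda_J]$ meets at most $2+2\log_2t$ scales. Taking $\Pi$ of rank $q$ gives (b).

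For (c) take $\Pi=Q$, and delete dependent rows of $A$. In (3.1) the matrix $Q_{JJ}$ is non-singular, so the columns $J$ of $A$ are independent. Extend them to a basis $B$. The matrix $A_B^{-1}A$ has elements of modulus at most $\Delta$, and so has norm at most $t\Delta$. For $u$ supported on $J$, the vector $w=(A_B^{-1}A)^Tu_B$ lies in the range of $Q$, and

$$\|u\|^2=(w,u)=(w,Qu)\le t\Delta\,\|u\|\,\|Qu\|.$$

Thus $\lambda\ge\lambda_J\ge(t\Delta)^{-2}$. ∎

## 4. A bound for the length

The iteration can move appreciably near step $k$ only if $1/k$ is comparable to an element of $\Sigma(P)$. This resembles the division of the central path into curved and nearly straight parts by Vavasis and Ye [15]. It rests on the following inequality, which holds however often the sign pattern changes.

**Theorem 4.1:** Let $0\le\alpha<\beta\le1$, and suppose that no element of $\Sigma(P)$ lies strictly between $\alpha$ and $\beta$. Then, for $k\ge1$,

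$$d_k^2\le2\alpha a_k^2+\frac{18}{\beta}\,(d_k^2-d_{k+1}^2).$$

**Proof:** Let $J$ be the set of indices at which both $x^{(k)}$ and $x^{(k+1)}$ are negative. Write $r^{(k)}=u+w$, with $u$ supported on $J$ and $w$ supported off $J$.

For $i\notin J$, one of $r_i^{(k)},r_i^{(k+1)}$ is zero. Hence $\|w\|\le e_k$. For $i\in J$ one has $v_i^{(k)}=r_i^{(k)}-r_i^{(k+1)}$. Hence $\|v_J^{(k)}\|\le e_k$. Therefore

$$\|P_{JJ}u_J\|=\|v_J^{(k)}-(Pw)_J\|\le2e_k .$$

Every eigenvalue $\lambda$ of $P_{JJ}$ is at most $\alpha$ or at least $\beta$, and so satisfies $\lambda\le\alpha+\lambda^2/\beta$. Consequently

$$\|Pu\|^2=(u_J,P_{JJ}u_J)\le\alpha a_k^2+4e_k^2/\beta .$$

It follows that $d_k\le\|Pu\|+\|w\|\le\sqrt\alpha\,a_k+3e_k/\sqrt\beta$. Square this and apply Theorem 2.1(b). ∎

**Theorem 4.2:** For every $P$, every $b$ with $F$ non-empty, and every $x^{(0)}$, the iteration (2.1) satisfies

$$\ell\le53\sqrt M\,\delta$$

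and converges to a point $z\in F$. For (1.1), the limit is non-zero whenever $P$ has a non-zero fixed vector $\xi\ge0$.

**Proof:** Let $T=2^j$ with $j\ge2$. Let $\alpha_j$ be the largest element of $\Sigma(P)\cup\{0\}$ not exceeding $1/T$. Let $\beta_j$ be the least element of $\Sigma(P)$ exceeding $1/T$.

Sum Theorem 4.1 over $T/2\le k<T$, and Theorem 2.1(a) over $T/4\le k<T/2$. By the monotonicity of $a_k$ and $d_k$,

$$d_T^2\le2\alpha_ja_{T/4}^2+\frac{36}{\beta_jT}\,d_{T/2}^2,\qquad d_{T/2}^2\le\frac4T\,a_{T/4}^2 .$$

Hence

$$(Td_T)^2\le w_j\cdot Ta_{T/4}^2,\qquad\text{where}\quad w_j=2\alpha_jT+\frac{144}{\beta_jT}. \tag{4.1}$$

Both factors are summable over $j$. By monotonicity and Theorem 2.1(d),

$$\sum_{j\ge2}2^ja_{2^{j-2}}^2=4\sum_{i\ge0}2^ia_{2^i}^2\le8\delta^2. \tag{4.2}$$

Next fix a scale $(2^{-i-1},2^{-i}]$ which meets $\Sigma(P)$.

- If it contains $\alpha_j$, then $j\le i$ and $\alpha_j2^j\le2^{j-i}$.
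- If it contains $\beta_j$, then $j\ge i+1$ and $1/(\beta_j2^j)\le2^{i+1-j}$.

Each of these geometric series has sum at most $2$. Therefore $\sum_jw_j\le292M$. The Cauchy–Schwarz inequality now gives

$$\sum_{k\ge4}d_k\le\sum_{j\ge2}2^jd_{2^j}\le\sqrt{292M\cdot8}\;\delta\le49\sqrt M\,\delta .$$

By Theorem 2.1, $\|x^{(1)}-x^{(0)}\|\le2\delta$ and $d_1+d_2+d_3\le\sqrt3\,a_1\le2\delta$. Since $M\ge1$, the bound on $\ell$ follows.

The sequence therefore converges, and its limit lies in $F$ because $a_k\to0$. The last assertion is Pyle's observation: for (1.1),

$$(x^{(k+1)},\xi)=((x^{(k)})^+,\xi)\ge(x^{(k)},\xi),$$

so $(z,\xi)\ge(\mathbf 1,\xi)>0$. ∎

The table in Section 1 follows from Theorems 3.1 and 4.2, since $\sum_{p=1}^q\binom tp\le\min(2^t,(et/q)^q)$.

## 5. An iteration of superpolynomial length

It will first be shown that (1.1) can follow a descent curve of a polyhedral function, using one extra coordinate for each inequality in a description of that function. A long curve with a short description will then be constructed.

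**Definition 5.1:** A cone has *size at most $m$* if it is a linear image of $\{h\in V:h\ge0\}$ for some subspace $V$ of $E^m$.

Size bounds add under sums and Cartesian products. They are preserved by linear maps and by imposing linear equations.

Below, $[Y,p]$ denotes a point of $E^D\times E^1$, and all derivatives are right derivatives.

**Theorem 5.1:** Let $X\subset E^D\times E^1$ be a cone of size at most $m$. Let $c:[0,1]\to E^D$ be continuous and piecewise $C^2$, with $c(0)=\mathbf 1$, $c(s)\ge0$ and $c(s)\ne0$. Let $\varphi$ be positive and non-increasing, with $[c(s),\varphi(s)]\in X$ for all $s$. Suppose that, for $0\le s<1$,

$$[Y,p]\in X\ \text{ and }\ p\le\varphi(s)\quad\text{imply}\quad(c'(s),Y-c(s))\ge0. \tag{5.1}$$

Then, for every $\ell_0$ less than the length of $c$, there is a perpendicular projection matrix of order $t=D+m+2$ for which (1.1) has $\ell>\ell_0$.

**Proof:** Fix a polygon inscribed in $c$ with length exceeding $\ell_0$. Let $0=s_0<\dots<s_N=1$ be a partition of mesh $\mu$ which includes the parameters of its vertices and the break points of $c$. Write $c_j=c(s_j)$ and $\varphi_j=\varphi(s_j)$.

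Write $X=\{[Bh,(f,h)]:h\in V,\ h\ge0\}$, and choose $h_j\ge0$ in $V$ representing $[c_j,\varphi_j]$. Choose $K>0$ such that $K(\mathbf 1,c_j)\ge(\mathbf 1,h_j)$ for all $j$. For $\epsilon>0$ define

$$R_\epsilon h=\big[\,Bh,\ \ \epsilon h,\ \ \epsilon\{K(\mathbf 1,Bh)-(\mathbf 1,h)\},\ \ -\epsilon^2(f,h)\,\big]\in E^t .$$

Let $P$ be the projection onto $R_\epsilon V$, and put $u_j=R_\epsilon h_j$. Then $\|u_j^-\|=\epsilon^2\varphi_j$, and $u_j\to[c_j,0]$ as $\epsilon\to0$.

*The first step.* The last $m+2$ elements of $x=R_\epsilon h$ have sum $\epsilon K(\mathbf 1,Bh)-\epsilon^2(f,h)$. Its modulus is at most $\epsilon(K\sqrt D+\|f\|)\|x\|$. Hence $P[0,\mathbf 1]\to0$ as $\epsilon\to0$. Also $P[\mathbf 1,0]-u_0=P([\mathbf 1,0]-u_0)\to0$. Thus $x^{(1)}-u_0\to0$.

*Stopping times.* Let $k_j$ be the least $k\ge1$ with $a_k\le\epsilon^2\varphi_j$, and put $k_{-1}=1$. These integers exist by Theorem 2.1(d), since $0\in F$. They are non-decreasing in $j$. By Theorem 2.1(c), only the last step between $k_{j-1}$ and $k_j$ can increase the distance to $u_j$, and

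$$\|x^{(k_j)}-u_j\|^2\le\|x^{(k_{j-1})}-u_j\|^2+\epsilon^4\varphi_j^2. \tag{5.2}$$

Write $x^{(k_j)}=R_\epsilon h$. Then $\|Bh\|\le\|x^{(k_j)}\|\le\sqrt t$, and the definition of $k_j$ gives

$$h\ge-\epsilon\varphi_j\mathbf 1,\qquad(\mathbf 1,h)\le K(\mathbf 1,Bh)+\epsilon\varphi_j,\qquad(f,h)\le\varphi_j .$$

So $h$ stays bounded as $\epsilon\to0$. Along a suitable sequence of values of $\epsilon$ it follows that, for every $j$,

$$x^{(k_j)}\to[Y_j,0],\qquad [Y_j,p_j]\in X\ \text{ for some }p_j\le\varphi_j,\qquad\|Y_j\|\le\sqrt t .$$

Passing to the limit in (5.2) gives $Y_0=c_0$, and $\|Y_j-c_j\|\le\|Y_{j-1}-c_j\|$ for $j\ge1$.

*Following the curve.* Expanding the last inequality,

$$\|Y_j-c_j\|^2\le\|Y_{j-1}-c_{j-1}\|^2-2(c_j-c_{j-1},\,Y_{j-1}-c_{j-1})+\|c_j-c_{j-1}\|^2 .$$

Here $c_j-c_{j-1}=(s_j-s_{j-1})c'(s_{j-1})+O((s_j-s_{j-1})^2)$. By (5.1), the last two terms on the right total at most $C(s_j-s_{j-1})^2$, where $C$ depends only on $c$ and $t$. Hence $\|Y_j-c_j\|^2\le C\mu$ for all $j$.

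For small $\mu$, the fixed polygon still has length exceeding $\ell_0$ when each of its vertices $c_j$ is replaced by $Y_j$. For small $\epsilon$ in the chosen sequence, the same holds with $x^{(k_j)}$ in place of $Y_j$. These iterates occur in order, so $\ell>\ell_0$. ∎

By Theorem 4.2, a long iteration requires very many scales. That a small linear program can have exponentially many scales is known from Allamigeon, Benchimol, Gaubert and Joswig [1]. Here the scales come from the folding device of Ben-Tal and Nemirovski [4] and Kaibel and Pashkovich [12], applied to a hyperbola.

**Theorem 5.2:** For $0<\lambda<1$, the cone $Z_k$ generated by the vectors $[1,\lambda^l,\lambda^{2l}]$, $0\le l<2^k$, has size at most $2k+1$.

**Proof:** The cone $Z_0$ is a ray. Given $k$, put $\psi=\lambda^{2^{k+1}-1}$, $L(x)=x_3-\psi x_1$ and $w=[1/\psi,0,-1]$. Then $L\ge0$ on $Z_k$. The linear map

$$Sx=x+L(x)w=[x_3/\psi,\ x_2,\ \psi x_1]$$

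sends generator $l$ to a positive multiple of generator $2^{k+1}-1-l$. Therefore

$$Z_{k+1}=Z_k+SZ_k=\{x+\vartheta w:\ x\in Z_k,\ \vartheta\ge0,\ L(x)-\vartheta\ge0\}.$$

For the second equality, a point of the last set lies on the segment from $x$ to $Sx$. Conversely, $x+S\tilde x=(x+\tilde x)+L(\tilde x)w$ belongs to the last set. The description adds two non-negative variables to that of $Z_k$. ∎

The curve is made by superposing ever finer zigzags in perpendicular directions, in the manner of the Takagi and snowflake constructions.

**Definition 5.2:** Let $S_k=\frac12(1.1)^k$. Define positive numbers $\omega_k$ by $\omega_0^2=\frac12$ and $\omega_k^2=S_{k-1}/10$, so that $\omega_0^2+\dots+\omega_k^2=S_k$. For $s\ge0$ put

$$\gamma_k(s)=4^{-\lfloor2^ks\rfloor},\qquad\Gamma_k(s)=\int_s^\infty\gamma_k(u)\,du\qquad(k\ge0),$$

$$y_0(s)=\omega_0s,\qquad y_k(s)=\omega_k\int_0^s(-1)^{\lfloor(2^ku+1)/2\rfloor}\,du\qquad(k\ge1).$$

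For $k\ge1$, the function $y_k$ has period $4\cdot2^{-k}$ and corners at the odd multiples of $2^{-k}$. At those points $\Gamma_k$ has a corner and $\Gamma_{k-1}$ has none. For all $k\ge0$, $|y_k|\le\omega_k2^{-k}$ on $[0,1]$.

**Theorem 5.3:** Let $k\ge1$, $s\ge0$, $A>0$ and $0\le\nu y_k'(s)\le A/8$. Then, for all $u\ge0$,

$$A\,\frac{\Gamma_{k-1}(s)-\Gamma_{k-1}(u)}{\gamma_{k-1}(s)}+\nu\{y_k(u)-y_k(s)\}\ \ge\ \{A+\nu y_k'(s)\}\,\frac{\Gamma_k(s)-\Gamma_k(u)}{\gamma_k(s)} .$$

**Proof:** Put $\epsilon=\nu y_k'(s)/A\in[0,\frac18]$ and $j=\lfloor2^ks\rfloor$. Consider the left side minus the right side, divided by $A$. This is a continuous function of $u$ which vanishes at $u=s$. On the interval $[i2^{-k},(i+1)2^{-k}]$ it has slope

$$\chi_i=\alpha_i+\epsilon\zeta_i-(1+\epsilon)\beta_i,$$

where

$$\alpha_i=4^{\lfloor j/2\rfloor-\lfloor i/2\rfloor},\qquad\beta_i=4^{j-i},\qquad\zeta_i=(-1)^{\lfloor(i+1)/2\rfloor-\lfloor(j+1)/2\rfloor}.$$

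Clearly $\chi_j=0$. For $i<j$ one has $\beta_i\ge\alpha_i$ and $\beta_i\ge\zeta_i$, so $\chi_i\le0$. It remains to show that every sum $\chi_{j+1}+\dots+\chi_i$ is non-negative. Note that $\sum_{i>j}\beta_i=\frac13$.

(i) If $j$ is even, then $\alpha_{j+1}=1$, and the signs $\zeta_{j+1},\zeta_{j+2},\dots$ repeat the pattern $-,-,+,+$. Every sum is at least $1-2\epsilon-(1+\epsilon)/3>0$.

(ii) If $j$ is odd, then $\alpha_{j+1}=\alpha_{j+2}=\frac14$, and the signs repeat the pattern $+,-,-,+$. The first sum is $3\epsilon/4$. Every later sum is at least $\frac12-\epsilon-(1+\epsilon)/3\ge0$. ∎

**Theorem 5.4:** Let $n\ge9$ and $t\ge4n^2+9n+7$. There is a $t$ by $t$ perpendicular projection matrix, having a non-zero fixed vector $\xi\ge0$, for which (1.1) has

$$\ell\ge\tfrac12\,(1.1)^{n/2}.$$

In particular, $\ell\ge\frac25(1.1)^{\sqrt t/4}$ occurs for every $t\ge484$.

**Proof:** *The cone.* Let $C_0$ be the cone generated by $[1,y_0(u),\Gamma_0(u)]$ for $u=0,1$. For $1\le k\le n$, let $C_k$ be the cone generated by

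$$[1,\ y_k(u),\ \Gamma_{k-1}(u),\ \Gamma_k(u)],\qquad u=i2^{-k},\quad0\le i<2^{k+2}.$$

The functions involved are affine between consecutive listed values of $u$. Each cone therefore contains the corresponding vector for every $u\in[0,1]$.

Increasing $i$ by $4$ leaves $y_k$ unchanged, divides $\Gamma_{k-1}$ by $16$, and divides $\Gamma_k$ by $16^2$. So $C_k$ is a sum of four linear images of $Z_k$, with $\lambda=1/16$. By Theorem 5.2 its size is at most $8k+4$.

Put $D=n+2$. Let $X$ consist of the points $[Y,p_n]$, where $Y=[\sqrt D\,\tau,\eta_0,\dots,\eta_n]$, for which there exist $p_0,\dots,p_{n-1}$ with

$$[\tau,\eta_0,p_0]\in C_0,\qquad[\tau,\eta_k,p_{k-1},p_k]\in C_k\quad(1\le k\le n).$$

The size of $X$ is at most

$$m=2+\sum_{k=1}^n(8k+4)=4n^2+8n+2 .$$

Write $y=[y_0,\dots,y_n]$ and $\hat y=[\sqrt D,y]$. Then $[\hat y(s),\Gamma_n(s)]\in X$ for $0\le s\le1$.

*A supporting inequality.* Fix $s\in[0,1)$, and evaluate all functions at $s$. One has $\|y'\|^2=S_n$. Both $\|y\|^2$ and $|(y,y')|$ are at most $\sum_k\omega_k^22^{-k}\le\frac59$. Put $H=\Gamma_n/\gamma_n$, so that $0<H\le\frac43\,2^{-n}$, and define

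$$\kappa=\frac{(y,y')+HS_n}{D+\|y\|^2+H(y,y')},\qquad\nu=y'-\kappa y,\qquad A_k=\sum_{l=0}^k\nu_ly_l' .$$

Since $n\ge9$, the numerator of $\kappa$ has modulus below $1$ and its denominator exceeds $10$. Thus $|\kappa|\le0.1$, and

$$0.9\,\omega_k^2\le\nu_ky_k'\le1.1\,\omega_k^2 .$$

For $k\ge1$ it follows that $A_{k-1}\ge0.9\,S_{k-1}=9\omega_k^2$. Hence $0\le\nu_ky_k'\le A_{k-1}/8$.

Theorem 5.3 now applies to each generator of $C_k$. On the whole of $C_k$, therefore,

$$A_{k-1}\frac{\tau\Gamma_{k-1}-p_{k-1}}{\gamma_{k-1}}+\nu_k(\eta_k-\tau y_k)\ \ge\ A_k\frac{\tau\Gamma_k-p_k}{\gamma_k}.$$

On $C_0$ there is the identity $\nu_0(\eta_0-\tau y_0)=A_0(\tau\Gamma_0-p_0)/\gamma_0$. Adding these relations gives

$$(\nu,\eta-\tau y)\ge A_n(\tau H-p_n/\gamma_n).$$

Since $A_n=S_n-\kappa(y,y')$, the definition of $\kappa$ says precisely that $(\nu,y)+A_nH=\kappa D$. Also $\hat y'-\kappa\hat y=[-\kappa\sqrt D,\nu]$. The last inequality thus becomes

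$$(\hat y'-\kappa\hat y,\,Y)+\frac{A_n}{\gamma_n}\,p\ \ge\ 0\qquad\text{for all }[Y,p]\in X. \tag{5.3}$$

Equality holds at $[\hat y,\Gamma_n]$, and hence at its positive multiples.

*The curve.* Define

$$\rho(s)=\exp\Big(-\int_0^s\kappa\Big),\qquad c=\rho\hat y,\qquad\varphi=\rho\Gamma_n .$$

Then $[c,\varphi]\in X$, the curve $c$ is piecewise $C^2$, and

$$c'=\rho(\hat y'-\kappa\hat y),\qquad\varphi'=-\rho\gamma_n(1+\kappa H)<0 .$$

Subtracting the case of equality from (5.3) gives

$$(c',Y-c)\ge\rho A_n(\varphi-p)/\gamma_n,$$

which implies (5.1).

Apply to $c$, and to the first factor of $X$, an orthogonal transformation of $E^D$ taking $[\sqrt D,0,\dots,0]$ to $\mathbf 1$. Then $c(0)=\mathbf 1$. All elements of $c(s)$ are positive, because $\|y(s)\|<1$. Finally,

$$\|c'\|\ge\rho\|\nu\|\ge0.9\,e^{-0.1}\sqrt{S_n}>0.57\,(1.1)^{n/2}.$$

Theorem 5.1 yields a projection of order $D+m+2=4n^2+9n+6$ with $\ell>\frac12(1.1)^{n/2}$. Its direct sum with an identity matrix has order $t$, gives the same length, and has a non-zero fixed vector $\xi\ge0$. For the last assertion take $n=\lfloor\sqrt t/2\rfloor-2$. ∎

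## 6. An example and concluding remarks

The factor $\sqrt M$ in Theorem 4.2 is of the right order. The following example adapts the quadratic example of [9].

Let $P$ be the direct sum of the $1$ by $1$ identity and $m\ge1$ blocks of order $2$, numbered $i=4,\dots,m+3$. Block $i$ projects onto the line through $[\cos\vartheta_i,-\sin\vartheta_i]$, where $\vartheta_i$ is acute and $\sin^2\vartheta_i=2^{-i}$. Then $M=m+1$, and $\delta=\sqrt{2m}$ for (1.1).

Block $i$ of $x^{(1)}$ has norm $\cos\vartheta_i-\sin\vartheta_i>0.7$, and each later step multiplies it by $1-2^{-i}$. Since $0.35<(1-2^{-i})^{2^i}<0.37$, this block moves more than $1/7$ between steps $2^i+1$ and $2^{i+1}+1$. These periods do not overlap, so

$$\ell\ge m/7\ge\sqrt M\,\delta/14 .$$

**Remarks:**

(1) The proof of Theorem 4.2 also locates the motion in time. Suppose that no element of $\Sigma(P)$ lies strictly between $\alpha$ and $\beta$, where $0<\alpha<\beta\le1$, and let $K\ge4$. By (4.1) and (4.2), the periods $2^j\le k<2^{j+1}$ with $K/\beta\le2^j\le1/(K\alpha)$ together contribute at most $49\delta/\sqrt K$ to $\ell$. These nearly stationary periods are determined by $P$ alone.

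(2) Pyle asks whether the pattern of zero elements becomes approximately settled early in the computation. The exact sign pattern can change superpolynomially often. While it is constant, (1.1) applies a fixed symmetric matrix with eigenvalues in $[0,1]$ to $x^{(k)}$, $k\ge1$. Each coordinate in an eigenbasis is then monotone, so such a run has length at most $\sqrt t\,\|x^{(0)}\|=t$. The iteration of Theorem 5.4 therefore changes its sign pattern $e^{\Omega(\sqrt t)}$ times.

(3) The upper bound applies to every projection matrix, including the special matrices which Pyle derives from linear programs. The matrices of Theorem 5.4 satisfy the hypotheses of his convergence theorem, but are not claimed to have that special form. It remains to decide whether the worst-case length is exponential in $t$.
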